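\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Gh}{\widehat{G}}

\title{Trek Separation Determines the Curse of Dimensionality of Tabular Multi-Agent Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known couplings between agents are expected to reduce the curse of dimensionality in cooperative multi-agent reinforcement learning (MARL). We determine the size of this reduction for policy gradient estimation, for arbitrary state, observation and reward graphs. The setting has a finite horizon, finite state and action sets, independent initial states and bounded random rewards. The gradient error is measured uniformly over all directions with bounded score.

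We introduce the \emph{trek width} $W$, a quantity computed by minimum cuts in the multi-agent Bayesian network. We prove that the minimax mean squared error after $n$ simulator calls is $\Theta(\min\{1,W/n\})$, where the constants depend only on the graphs, the horizon and the discount factor. The width is at most the size of the agent's policy table and at most the size of the largest local model table, and it can be exponentially smaller than both. An unbiased estimator attains the rate by propagating random seeds backward through the network.

At fixed accuracy, the same dependence on $W$ is attained up to a logarithm, by a computationally inefficient estimator, from episodes in which the agent records only its observation, its action and one sum of rewards. Finally, for bounded action sets, fixed small accuracy and worst-case policy classes, $\Theta(W)$ calls are necessary and sufficient to reach approximate person-by-person optimality.
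\end{abstract}

\section{Introduction}
A critic defined on the joint state of a multi-agent system has a number of entries that is exponential in the number of agents. In many applications, however, one knows which agents affect each other's dynamics, which agents observe each other, and which agents enter each reward. A large part of the MARL literature aims to convert this knowledge into a saving of samples~\cite{qu,jing,lqr,le}.

Syed and Bai~\cite{source} combine the three couplings in a single \emph{multi-agent Bayesian network} (MABN). They show that a local action value function depends only on a \emph{value dependency set}, found by tracing the ancestors of the agent's rewards. This leads to a partially decentralized alternative, called P-DTDE, to centralized training with decentralized execution (CTDE). They compare the variances of the two gradient estimators, taking the critic errors as given, and leave sample complexity and convergence open. They also point out that sparse couplings can produce a value dependency set containing every agent.

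The underlying question is how many samples a policy gradient requires once the three graphs are known. Two classical methods give upper bounds. Monte Carlo estimation~\cite{williams} ignores the graphs, and its cost scales with the size of the agent's policy table. Model-based estimation~\cite{kk,osband,lu} ignores what the agent observes, and its cost scales with the size of the local transition and reward tables. We show that both bounds can be far from optimal on the same network. The cost is governed by how much information the network allows the agent's observation to share with any one unknown transition or reward. This amount is measured by \emph{trek separation}, a notion introduced for covariance matrices of Gaussian graphical models~\cite{std}.

\medskip\noindent
\textbf{Contributions.} All results concern the finite-horizon tabular model of Section~\ref{sec:form} and its uniform gradient error. Constants in $\Theta(\cdot)$ depend on the MABN and the discount factor, but not on the sizes of the state and action sets unless stated otherwise.
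\begin{itemize}
\item We define the trek width $W$ and prove that the minimax mean squared gradient error is $\Theta(\min\{1,W/n\})$ on every MABN (Theorem~\ref{thm:main}). The lower bound covers all adaptive uses of a global simulator, and hence all CTDE and P-DTDE methods.
\item We construct an unbiased, model-free estimator that attains this rate (Theorem~\ref{thm:est}). Its running time per round is linear in the size of the policy table, up to logarithms and a polynomial in the size of the network.
\item We show that, at fixed accuracy and with the graphs and policies known, local episodic data suffice at the cost of a logarithmic factor (Theorem~\ref{thm:local}). This estimator uses exhaustive search.
\item We give a policy improvement algorithm that reaches approximate person-by-person optimality. For bounded action sets, fixed small accuracy and worst-case policy classes, its dependence on $W$ is optimal (Theorem~\ref{thm:opt}). With perfect recall it finds an approximate Nash equilibrium. We do not determine the cost of global optimality when several agents learn.
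\end{itemize}

\noindent
\textbf{Outline.} Section~\ref{sec:form} sets up the model and the estimation problem. Section~\ref{sec:trek} defines the trek width and the estimator. Section~\ref{sec:var} contains the minimax theorem and its consequences for learning. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. Related work and proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
We follow the model of~\cite{source}, with agents $\mathcal V=\{1,\dots,N\}$ and times $t=0,\dots,T$. The state, observation and reward graphs assign to agent $i$ index sets $\I^i_S$, $\I^i_O$ and $\I^i_R$. Each set contains $i$ and may vary with time. The MABN is the directed acyclic graph with the following nodes.
\begin{itemize}
\item A \emph{state} $s_i(t+1)$ has parents $s_j(t),a_j(t)$ for $j\in\I^i_S$. Initial states have no parents.
\item An \emph{action} $a_i(t)$ has parents $s_j(t)$ for $j\in\I^i_O$. To include policies with memory, we allow any states and actions of earlier times as additional parents.
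\item A \emph{reward} $r_i(t)$ has parents $s_j(t),a_j(t)$ for $j\in\I^i_R$, and no children. It occupies the position of the optimality variable of~\cite{source}.
\end{itemize}
Each state or action node $u$ takes values in a finite set of size $n_u\ge2$. Rewards take values in $[0,1]$ and may be random. Each node is drawn, with fresh randomness, from a conditional law given its parents $\pa(u)$. We call this law its \emph{mechanism}.

The mechanisms of the actions form the policy $\pi$, which is known. The mechanisms of the states and rewards are unknown and may depend on time. For a discount factor $\gamma\in(0,1]$, the objective is
\[
J(\pi)=\E^\pi\sum_{t=0}^T\sum_{i\in\mathcal V}\gamma^t r_i(t).
\]
A \emph{simulator call} either returns a sample of $s(0)$, or takes any $(t,s(t),a(t))$ and returns a sample of the rewards at time $t$ and, if $t<T$, of the next global state. In particular, one call can sample any unknown mechanism at any parent values.

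Fix an action node $X$ with decision rule $\pi_X$. Let $Y_X=\pa(X)\cup\{X\}$, write $y=(o,a)$ for a value of these nodes, and let $\mu(y)$ be its probability under $\pi$. Let $R_X$ be the discounted sum of the rewards that descend from $X$, and let $H_X$ be the sum of their discount weights, so that $0\le R_X\le H_X$. The \emph{gradient table} of $X$ is
\begin{equation}\label{eq:G}
G_X(y)=\E^\pi\big[R_X\,\mathbf 1\{Y_X=y\}\big].
\end{equation}
The other rewards are unaffected by $\pi_X$. Hence every differentiable parameterization of $\pi_X$ with fixed support satisfies
\[
\nabla J=\sum_{o,a}G_X(o,a)\,\nabla\ln\pi_X(a\mid o).
\]
If a parameter is shared by several decisions, their contributions are added.

Call $\psi$ a \emph{bounded score} if $|\psi|\le1$ and $\sum_a\pi_X(a\mid o)\psi(o,a)=0$ for every $o$. The derivative of $J$ along the curve $\pi_X(1+\eta\psi)$ at $\eta=0$ is $\langle\psi,G_X\rangle=\sum_y\psi(y)G_X(y)$. We measure an error $\Delta=\Gh-G_X$ by
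\[
\|\Delta\|_\pi=\sup_{\psi\text{ a bounded score}}|\langle\psi,\Delta\rangle|.
\]
The supremum is essential. The derivative in a single direction can be estimated at a dimension-free rate, whereas choosing an improving direction from data calls for accuracy in all candidate directions at once. Our estimator also controls the stronger error $\chi(\Delta)$ defined by
\[
\chi(\Delta)^2=\sum_{y:\,\mu(y)>0}\frac{\Delta(y)^2}{\mu(y)}.
\]
If $\Delta$ vanishes where $\mu$ does, then $\|\Delta\|_\pi\le\|\Delta\|_1\le\chi(\Delta)$. The error in the natural gradient norm of the tabular policy also lies between $\|\Delta\|_\pi$ and $\chi(\Delta)$.

For a given MABN and given sizes $n_u$, the minimax risk is
\[
\mathfrak R_n(X)=\inf_{\Gh}\ \sup_{\pi,\ \text{unknown mechanisms}}\ \E\,\|\Gh-G_X\|_\pi^2 .
\]
The infimum is over randomized estimators that are given $\pi$ and make at most $n$ adaptive simulator calls.

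\section{Trek width and the trek-coupled gradient estimator}\label{sec:trek}
\subsection{Deduction of the trek width from the MABN}
The \emph{cone} $\cone_X$ consists of the rewards that descend from $X$ and all their ancestors. It is the node-level form of the union of value dependency sets used by P-DTDE. It contains $Y_X$, and its mechanisms determine $G_X$. We write $p=|\cone_X|$.

The \emph{scope} of an unknown mechanism $v$ is $F_v=\pa(v)\cup\{v\}$ if $v$ is a state, and $F_v=\pa(v)$ if $v$ is a reward.

\begin{defin}[Trek separation~\cite{std}]
A \emph{trek} between node sets $Y$ and $F$ is a pair of directed paths with a common first node, called the top. The \emph{left} path ends in $Y$ and the \emph{right} path ends in $F$. The paths may overlap and may have length zero. A pair $(C_L,C_R)$ of sets of state and action nodes \emph{separates} $Y$ from $F$ if, for every such trek, the left path meets $C_L$ or the right path meets $C_R$.
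\end{defin}

\begin{defin}[Trek width]\label{def:width}
For $\lambda>0$, let
\[
W_X(\lambda)=\max_{v}\ \min_{(C_L,C_R)}\ \prod_{u\in C_L}\max\{1,\lambda n_u\}\prod_{u\in C_R}\max\{1,\lambda n_u\}.
\]
Here $v$ ranges over the states and rewards in $\cone_X$, and $(C_L,C_R)$ ranges over the pairs that separate $Y_X$ from $F_v$. The \emph{trek width} of $X$ is $W_X=W_X(1)$. We write $W(\lambda)=\max_XW_X(\lambda)$ and $W=W(1)$.
\end{defin}

Each inner minimum is a minimum vertex cut in a graph with at most $2p$ vertices, described in Lemma~\ref{lem:code}. The width can therefore be computed in polynomial time. The separating pairs $(Y_X,\emptyset)$ and $(\emptyset,F_v)$ give
\begin{equation}\label{eq:trivial}
W_X\le\min\Big\{\prod_{u\in Y_X}n_u,\ \ \max_v\prod_{u\in F_v}n_u\Big\}.
\end{equation}
These are the table sizes associated with Monte Carlo and model-based estimation.

The parameter $\lambda$ keeps track of constants. We always have
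\begin{equation}\label{eq:const}
6^{-2p}\,W_X\le W_X(1/6)\le W_X(p)\le p^{2p}\,W_X .
\end{equation}
If every $n_u$ is at least $n_0$, comparing the factors one at a time also gives
\[
W_X^{\,1-\ln6/\ln n_0}\le W_X(1/6),\qquad W_X(p)\le W_X^{\,1+\ln p/\ln n_0}.
\]

\subsection{Construction of the estimator}
The estimator generates many trajectories, called particles, that share simulator calls. Each particle carries a \emph{seed} at each node. Two particles use the same sample at a node if they have the same seed and the same parent values there. Seeds are drawn independently on $Y_X$ and are then hashed backward along the edges. Values are propagated forward as usual.

\begin{algorithm}[h]
\caption{One round of the trek-coupled estimator}\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE An action node $X$, a policy $\pi$, and a function $R$ of the values on $\cone_X$.
\STATE Create $M=\prod_{u\in Y_X}n_u$ particles. Give each the seed $1$ at every reward node.
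\FOR{each state or action $u\in\cone_X$, in reverse topological order}
\IF{$u\in Y_X$}
\STATE Give each particle an independent uniform seed in $\{1,\dots,pn_u\}$.
\ELSE
\STATE Group the particles by their tuple of seeds at the children of $u$ in $\cone_X$.
\STATE Give each group one independent uniform seed in $\{1,\dots,pn_u\}$.
\ENDIF
\ENDFOR
\FOR{each $u\in\cone_X$, in topological order}
\STATE Group the particles by their seed at $u$ and their values on $\pa(u)$.
\STATE For each group, sample the mechanism of $u$ once and assign the result to the group.
\ENDFOR
\RETURN $\Gh(y)=\frac1M\sum_{j=1}^M R(x^j)\,\mathbf 1\{x^j_{Y_X}=y\}$, where $x^j$ lists the values of particle $j$.
\end{algorithmic}
\end{algorithm}

Sampling an action does not use the simulator. A cut $C_L$ limits the number of distinct seeds that travel backward, and a cut $C_R$ limits the number of distinct values that travel forward. Together they limit the number of distinct calls. The next theorem shows that this sharing keeps the total variance bounded.

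\begin{thm}\label{thm:est}
Let $0\le R\le H$ and $G(y)=\E^\pi[R\,\mathbf 1\{Y_X=y\}]$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:est} makes at most $p\,W_X(p)$ simulator calls, whatever answers it receives.
\item[(b)] The average $\Gh_m$ of $m$ independent rounds satisfies
\[
\E\,\Gh_m=G,\qquad \E\,\chi(\Gh_m-G)^2\le 4H^2/m .
\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:est}.

\section{Variance analysis}\label{sec:var}
\subsection{The minimax risk}
Our main result states that Algorithm~\ref{alg:est} has the optimal dependence on the sample size and on the sizes of all state and action sets.

\begin{thm}[Minimax theorem]\label{thm:main}
For every MABN, all sizes $n_u\ge2$, every action node $X$ and every $n\ge1$,
\[
\frac{\gamma^{2T}}{512}\,\min\Big\{1,\frac{W_X(1/6)}{n}\Big\}\ \le\ \mathfrak R_n(X)\ \le\ H_X^2\,\min\Big\{1,\frac{8p\,W_X(p)}{n}\Big\}.
\]
In particular, $\mathfrak R_n(X)=\Theta(\min\{1,W_X/n\})$, with constants that depend only on the MABN and $\gamma$.
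\end{thm}
The proof is in Appendix~\ref{app:main}. The lower bound holds even if all mechanisms but one are revealed to the estimator.

Suppose that node $u$ consists of $d_u$ coordinates with $S$ levels each, so that $n_u=S^{d_u}$. Then $W_X=S^\tau$, where $\tau$ is the largest, over $v$, of the smallest total dimension of a pair separating $Y_X$ from $F_v$. For sufficiently small $\varepsilon$, a root mean squared error of $\varepsilon$ costs $\Theta(S^\tau/\varepsilon^2)$ calls. Thus $\tau$ is the exact exponent of the curse of dimensionality for this estimation problem.

\begin{remark}
The upper bound applies in particular to time-invariant mechanisms. Suppose that the graphs and the state and action sets are time-invariant, and that each state set has at least $2(T+1)$ elements. The lower bound then holds for time-invariant transitions and rewards, with $n_u$ replaced by $\lfloor n_u/(T+1)\rfloor$ at state nodes. It suffices to let each agent store the time in its state.
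\end{remark}

\subsection{Training from local data}
Algorithm~\ref{alg:est} uses the simulator on the entire cone. It can also serve as a compression scheme, because its short list of simulator answers describes $G_X$ approximately. An agent can search over these descriptions without ever seeing the states involved.

\begin{thm}\label{thm:local}
Suppose that the MABN, the sizes $n_u$ and the policy $\pi$ are known, and let $n_{\max}=\max_un_u$. There is a universal constant $c$ such that the following holds for $0<\varepsilon\le1$. Given only the pairs $(Y_X,R_X)$ from
\[
n\ge c\,p\,W_X(p)\,\ln(n_{\max})\,/\,\varepsilon^4
\]
independent episodes of $\pi$, a randomized estimator achieves $\E\|\Gh-G_X\|_1\le\varepsilon H_X$.
\end{thm}
The proof is in Appendix~\ref{app:local}.

A fully observed episode can be generated with $T+2$ simulator calls, so the lower bound of Theorem~\ref{thm:main} also applies to centralized training on episodes. Consequently, for a fixed MABN and a fixed small accuracy, access to the global state or to a global simulator saves at most a factor $O(\ln n_{\max})$ in minimax sample size. What the simulator provides in our results is an efficient algorithm and a better dependence on $\varepsilon$.

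\subsection{Trek-coupled policy improvement algorithm}
A \emph{block} is a sequence of action nodes $X_1,\dots,X_l$ with $Y_{X_j}\subseteq\pa(X_{j+1})$ for $j<l$. A single action is a block, and so are the actions of an agent with perfect recall.

Partition the action nodes into blocks, and give each block $b$ a nonempty compact class $\Pi_b$ of joint decision rules. Define
\[
\gap(\pi)=\max_b\ \max_{\pi_b'\in\Pi_b}\ J(\pi_b',\pi_{-b})-J(\pi).
\]
For singleton blocks, a small gap means approximate person-by-person optimality, with one person per decision. If the blocks are agents with perfect recall, it means approximate Nash equilibrium. If only one class has more than one element, it means approximate global optimality within that class.

Let $D=N(T+1)$, and let $A$ be the largest value of $\prod_{X\in b}n_X$ over the blocks. For a block $(X_1,\dots,X_l)$, let $R_j$ be the discounted sum of the rewards that descend from $X_j$ and from no later action of the block. For $\pi'_b\in\Pi_b$, put
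\[
\rho_j^{\pi'_b}=\prod_{h\le j}n_{X_h}\,\pi'_{X_h}\big(x_{X_h}\mid x_{\pa(X_h)}\big).
\]
This likelihood ratio is a function of the values on $Y_{X_j}$.

\begin{algorithm}[h]
\caption{Trek-coupled policy improvement}\label{alg:opt}
\begin{algorithmic}[1]
\STATE Set $L=\lceil2D/\varepsilon\rceil$ and $m=\lceil256D^3A/\varepsilon^2\rceil$. Choose $\pi^0\in\prod_b\Pi_b$.
\FOR{$k=0,\dots,L-1$}
\FOR{each block $b=(X_1,\dots,X_l)$}
\STATE Let $b$ act uniformly at random, while the other blocks follow $\pi^k$.
\STATE For each $j$, average $m$ rounds of Algorithm~\ref{alg:est} for $(X_j,R_j)$ to obtain $\Gh_j$.
\STATE Define $\widehat J_b(\pi'_b)=\sum_j\langle\rho_j^{\pi'_b},\Gh_j\rangle$.
\ENDFOR
\STATE Choose $(b,\pi'_b)$ maximizing $\widehat J_b(\pi'_b)-\widehat J_b(\pi^k_b)$, and set $\pi^{k+1}=(\pi'_b,\pi^k_{-b})$.
\ENDFOR
\RETURN a uniformly random element $\widehat\pi$ of the list $\pi^0,\dots,\pi^{L-1}$.
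\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:opt}
Fix a MABN, sizes $n_u\ge2$, and a partition into blocks.
\begin{enumerate}
\item[(a)] For all classes $\Pi_b$, all unknown mechanisms and $0<\varepsilon\le1$, Algorithm~\ref{alg:opt} achieves $\E\,\gap(\widehat\pi)\le\varepsilon$. It makes $O\big(D^6A\,W(3D)/\varepsilon^3\big)$ simulator calls, with a universal implied constant.
\item[(b)] There are convex compact classes $\Pi_b$ such that every algorithm making at most $n$ calls and returning $\widehat\pi\in\prod_b\Pi_b$ has, for some choice of the unknown mechanisms,
\[
\E\,\gap(\widehat\pi)\ge\frac{\gamma^T}{23}\sqrt{\min\{1,\,W(1/6)/n\}}.
\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:opt}. For a fixed MABN and discount factor, bounded action sets and fixed $\varepsilon<\gamma^T/23$, the worst-case number of calls is therefore $\Theta(W)$. The theorem counts samples only. The cost of the maximization step depends on the policy classes.

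\section{Examples}\label{sec:ex}
In both examples the graphs are time-invariant and the policies have no memory. States take $S$ values and actions are binary.

\medskip\noindent
\textbf{Example 1: a supply network.} There are $d^2$ suppliers $(j,k)$ arranged in a square, $d$ warehouses $w_k$ and $d$ dispatchers $c_j$. Warehouse $w_k$ is affected by the suppliers in column $k$, by dispatcher $c_k$, and by $w_{k-1}$ if $k>1$. Dispatcher $c_j$ observes the suppliers in row $j$. There are no other couplings between distinct agents.

For $T\ge d$, the value dependency set of $w_d$ at time $0$ contains all $d^2+2d$ agents. The policy table of a dispatcher has $2S^{d+1}$ entries, and the transition table of a warehouse has at least $S^{d+3}$ entries. Nevertheless,
\[
W\le8S^5\qquad\text{for all $d$ and $T$.}
\]

To see this, let $X=a_{c_j}(t)$ and $v=s_{w_k}(t'+1)$. Take $C_L=\{s_{(j,k)}(t),\,s_{c_j}(t)\}$. Let $C_R$ consist of the states and actions at time $t'$ of $w_k$, $c_k$ and, if present, $w_{k-1}$. A right path that avoids $C_R$ starts at $v$ or at a node of a supplier in column $k$. Among these nodes, only those of supplier $(j,k)$ have a path to $Y_X$, and every such path meets $C_L$. The pair thus separates $Y_X$ from $F_v$ using at most five states and three actions.

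Every other scope has at most $2S^2$ values, and every other policy table has $2S$ entries. This proves the claim, and also gives $W_X(p)\le8p^8S^5$ for every action node $X$. Each gradient table can therefore be estimated with a number of calls polynomial in $d$, $T$, $S$ and $1/\varepsilon$. For $X=a_{c_1}(0)$, both table sizes in~\eqref{eq:trivial} are exponential in $d$.

\medskip\noindent
\textbf{Example 2: no bottleneck.} Suppose that $\I^i_O\subseteq\I^i_R$, and let $X=a_i(t)$. Every node of $Y_X$ is then a parent of $r_i(t)$ and forms a trek by itself. Every separating pair must contain all these nodes, so $W_X=2S^{|\I^i_O|}$. In this case Theorem~\ref{thm:main} shows that no use of the couplings can improve the dependence on $S$ of plain Monte Carlo estimation in the worst case.

\section{Conclusions}\label{sec:conc}
The value dependency sets identify the mechanisms that can affect a policy gradient. The trek width determines how many samples those mechanisms cost. For finite-horizon tabular models, it gives the minimax gradient error on every MABN, up to constants independent of the sizes of the state and action sets.

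Three limitations remain. First, the constants depend on the network, and the two bounds in Theorem~\ref{thm:main} can be far apart when the state sets are small and the separating pairs are large. Second, the estimator that uses only local data is not computationally efficient. Third, we have not shown that $W$ suffices for global optimality when several blocks learn together. Theorem~\ref{thm:opt}(b) is a lower bound for that problem, and whether it is tight for bounded action sets remains open.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Related work}
\textbf{Structured MARL.} The three coupling graphs appear in~\cite{jing}. Value dependency sets are developed for linear quadratic control in~\cite{lqr}, with sample bounds polynomial in their dimension, and for general models in~\cite{source}. Truncated critics give finite-sample stationarity guarantees up to a truncation error~\cite{qu,wang}. The variance of particular multi-agent gradient estimators is studied in~\cite{kuba,source,le,yang}, mainly as a function of the number of agents. Our bounds range over all estimators and are sharp in the sizes of the local state and action sets.

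\medskip\noindent
\textbf{Factored models.} Guarantees for factored MDPs~\cite{kk,osband,tian,lu} are expressed through the sizes of local tables. They concern global optimality for a controller that observes the full state, so their lower bounds do not account for a given observation graph. Sample bounds for Bayesian networks with hidden variables, based on the number of parameters, appear in~\cite{dasgupta}. Example~1 shows that the trek width can be much smaller than these quantities.

\medskip\noindent
\textbf{Reuse of samples.} Trajectory trees~\cite{kmn} and PEGASUS~\cite{pegasus} share randomness between policies. Orthogonal array sampling~\cite{owen}, tensor Monte Carlo~\cite{tmc} and product-form estimators~\cite{kuntz} recombine samples of different variables. Algorithm~\ref{alg:est} belongs to this family. To our knowledge, its backward assignment of seeds and the resulting minimax characterization are new.

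\medskip\noindent
\textbf{Sources of the proof techniques.} Trek separation and its flow formulation are due to Sullivant, Talaska and Draisma~\cite{std}. Classifying a pair of particles by a cut of accidental collisions adapts the random coding argument of~\cite{acly}. The second moment bound is in the spirit of channel resolvability~\cite{hv}. Lemma~\ref{lem:code} uses the algebraic method of~\cite{km}, and the testing argument is Assouad's method~\cite{tsy}. Theorem~\ref{thm:local} combines minimum distance estimation~\cite{yat} with the principle that compression implies learning~\cite{ash}.

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
Write $Y=Y_X$. All nodes and paths below lie in $\cone_X$.

\begin{proof}[Proof of (a)]
Fix one execution, an unknown mechanism $v$, and a pair $(C_L,C_R)$ separating $Y$ from $F_v$. Define the \emph{signature} of a particle to consist of its seeds on $C_L$, its values on $C_R\setminus\{v\}$, and, if $v\in C_R$, its seed at $v$. The number of signatures is at most
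\begin{equation}\label{eq:sig}
\prod_{u\in C_L}pn_u\prod_{u\in C_R}pn_u .
\end{equation}
We show that two particles with the same signature share their call at $v$.

Call $u$ \emph{shielded} if every directed path from $u$ to $Y$ meets $C_L$. The two particles have equal seeds at every shielded node, by induction in reverse topological order. This is immediate for reward nodes and for $u\in C_L$. Any other shielded node is outside $Y$, and all its children are shielded. The particles are then in the same group when the seeds at that node are drawn.

Let $Z$ be the set of nodes that have a directed path to $F_v$ avoiding $C_R$. By separation, every node of $Z$ is shielded. Moreover, $F_v\subseteq Z\cup C_R$, and each parent of a node of $Z$ lies in $Z\cup C_R$. Such a parent is never $v$, since every node of $Z$ is $v$ or an ancestor of $v$. Induction in topological order now shows that the particles have equal values on $Z$. They therefore agree on $\pa(v)$.

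Their seeds at $v$ agree as well. Indeed, either $v$ is a reward, or $v\in Z$ is shielded, or $v\in C_R$ and its seed is part of the signature. Hence \eqref{eq:sig} bounds the number of calls at $v$. Minimizing over separating pairs and summing over the at most $p$ unknown mechanisms proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
For each node $u$ and each possible seed, draw in advance a table containing one sample of the mechanism of $u$ for each value of $\pa(u)$. All entries are independent of each other and of the seeds. Reading the samples of Algorithm~\ref{alg:est} from these tables does not change its law.

Given the seeds, a single particle reads one table at each node. It therefore has the law of a trajectory under $\pi$. This proves unbiasedness, and shows that $\Gh$ vanishes almost surely where $\mu$ does.

\emph{Step 1: collisions of seeds.} Fix two distinct particles and reveal their seeds in reverse topological order. Call a node \emph{contested} if it belongs to $Y$, or if the particles have different seeds at one of its children. Reward nodes are never contested. Given the seeds revealed so far, the two seeds at a contested node $u$ coincide with probability $1/(pn_u)$.

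Let $B$ be the set of contested nodes at which the seeds coincide. Taking conditional expectations one node at a time gives
\begin{equation}\label{eq:coll}
\E\prod_{u\in B}n_u\le(1+1/p)^p<e .
\end{equation}
Let $E$ be the set of all nodes at which the two seeds coincide. A node of $E\setminus B$ is not contested, so it is outside $Y$ and all its children are in $E$. Consequently, every directed path from $E$ to $Y$ meets $B$.

\emph{Step 2: collisions of values.} Condition on the seeds. The two particles share their tables $\xi_E$ on $E$ and use independent tables elsewhere. Given $\xi_E$, their values on $Y$ are independent with a common law $\nu(\cdot\mid\xi_E)$, and $\E\,\nu(y\mid\xi_E)=\mu(y)$.

Consider the nodes that have a directed path to $Y$ avoiding $B$. By Step 1, none of them is in $E$. Each parent of such a node, and each node of $Y$, is either in $B$ or of the same kind. The value of a particle on $Y$ is thus a function $\phi(x_B,\xi_{E^c})$ of its values on $B$ and its tables outside $E$.

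Since $\xi_{E^c}$ is independent of $\xi_E$, a union bound over the possible values $\beta$ of $x_B$ gives
\[
\nu(y\mid\xi_E)\le\bar\nu(y):=\sum_\beta\Prob\big(\phi(\beta,\xi_{E^c})=y\big),
\qquad \sum_y\bar\nu(y)=\prod_{u\in B}n_u .
\]
It follows that $\E\,\nu(y\mid\xi_E)^2\le\bar\nu(y)\mu(y)$. Dividing by $\mu(y)$, summing over $y$ and averaging over the seeds with~\eqref{eq:coll}, we obtain for $j\ne j'$
\begin{equation}\label{eq:pair}
\sum_{y:\,\mu(y)>0}\frac{\Prob\big(x^j_Y=x^{j'}_Y=y\big)}{\mu(y)}\le e .
\end{equation}

\emph{Step 3: the variance.} For $j=j'$, the sum in~\eqref{eq:pair} is the size of the support of $\mu$, which is at most $M$. Since $0\le R\le H$, one round satisfies
\[
\E\,\chi(\Gh-G)^2\le\sum_{y:\,\mu(y)>0}\frac{\E\,\Gh(y)^2}{\mu(y)}
\le\frac{H^2}{M^2}\big(M\cdot M+M(M-1)e\big)\le4H^2 .
\]
Averaging $m$ independent unbiased rounds divides the left side by $m$.
\end{proof}

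\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Upper bound}
If $n\ge pW_X(p)$, apply Theorem~\ref{thm:est} with $R=R_X$ and $m=\lfloor n/(pW_X(p))\rfloor$ rounds. Since $m\ge n/(2pW_X(p))$, the risk is at most $8H_X^2pW_X(p)/n$. For every $n$, the estimator $\Gh=0$ has risk at most $H_X^2$. Together these give the upper bound.

\subsection{A vector that can be decoded at both ends}
\begin{lem}\label{lem:code}
Assign an integer $d_u\ge0$ to every state and action node. Let $Y$ and $F$ be sets of such nodes, and let $k$ be the minimum of $\sum_{u\in C_L}d_u+\sum_{u\in C_R}d_u$ over the pairs separating $Y$ from $F$. One can attach each coordinate of a variable $\zeta\in\F_3^k$ to a node, and define vectors $\ell_u\in\F_3^{d_u}$, so that:
\begin{enumerate}
\item[(i)] each $\ell_u$ is a linear function of $\ell_{\pa(u)}$ and of the coordinates attached to $u$;
\item[(ii)] $\zeta$ can be recovered by a linear map from $\ell_Y$, and also by a linear map from $\ell_F$.
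\end{enumerate}
\end{lem}
\begin{proof}
The case $k=0$ is trivial. Otherwise, form a directed graph with two vertices $u^L,u^R$ for each state or action node $u$, both of capacity $d_u$. Include the arc $u^L\to u^R$. For each edge $u\to w$ between such nodes, include $w^L\to u^L$ and $u^R\to w^R$.

Paths from $Y^L$ to $F^R$ correspond to treks, and vertex cuts correspond to separating pairs. By the integral max-flow min-cut theorem, there are $k$ treks, with repetition allowed, such that each node $u$ lies on at most $d_u$ left paths and at most $d_u$ right paths. Attach $\zeta_h$ to the top of the $h$th trek.

Regard the coefficients of the linear functions in (i) as indeterminates. One choice of coefficients copies each $\zeta_h$ along its left path, using a separate coordinate for each path through a node. Hence some $k\times k$ minor $P_L$ of the map $\zeta\mapsto\ell_Y$ is a nonzero polynomial over $\F_3$. The right paths similarly give a nonzero minor $P_R$ of the map $\zeta\mapsto\ell_F$.

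Because the network is acyclic, each of these two matrices is affine in any single coefficient, with a slope of rank at most one. Each minor thus has degree at most one in each coefficient. The nonzero polynomial $P_LP_R$ has degree at most two in each coefficient, so it is nonzero at some point with coordinates in $\F_3$. At that point both maps are injective, which gives (ii).
\end{proof}

\subsection{The hard instances}\label{app:hard}
Choose $v$ attaining the maximum in the definition of $W_X(1/6)$. Put $d_u=\lfloor\log_3(n_u/2)\rfloor$, so that
\[
2\cdot3^{d_u}\le n_u,\qquad 3^{d_u}\ge\max\{1,n_u/6\}.
\]
Apply Lemma~\ref{lem:code} to $Y_X$ and $F_v$, and let $K=3^k$. Then $K\ge W_X(1/6)$.

Each state or action node $u$ takes values in a copy of $\F_3^{d_u}\times\{\pm1\}$. Any remaining symbols are never produced and are read as a fixed default symbol. The first component is $\ell_u$, with each coordinate of $\zeta$ drawn uniformly by the node to which it is attached. Fix the two linear decoders in (ii), defined on all inputs, and denote their outputs by $\zeta^Y$ and $\zeta^F$. Along a trajectory, both equal the uniform vector $\zeta$.

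We now define the signs. Since $v\in\cone_X$, some reward $U$ descends from $X$ and either equals $v$ or descends from $v$. Let $w\ge\gamma^T$ be its discount weight. Take a directed path from $X$ to $U$. Add a directed path from $v$ to $U$, stopped when it first meets the former path. The union is a tree directed toward $U$.

The sign of a tree node is the product of the signs of its parents in the tree, with an empty product equal to $1$. There are two additional factors. For a parameter $\theta\in\{\pm1\}^{\F_3^k}$ and a number $0<\delta\le1/2$:
\begin{itemize}
\item node $X$ multiplies its sign by a fresh uniform sign $\sigma_X$;
\item node $v$ multiplies its sign by a fresh sign $\sigma_v$ with conditional mean $\delta\,\theta(\zeta^F)$.
\end{itemize}
The second rule defines a valid mechanism, because $\zeta^F$ depends only on the first components of $v$ and its parents. Nodes outside the tree have sign $1$. Reward $U$ equals $1$ if its sign is $1$, and $0$ otherwise. All other rewards are zero.

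This specifies a policy $\pi$ and all other mechanisms. Only the mechanism of $v$ depends on $\theta$. Along a trajectory,
\[
R_X=\frac w2\,(1+\sigma_X\sigma_v).
\]

The sign $\sigma_X$ is a function of the values on $Y_X$, because any tree parent of $X$ belongs to $Y_X$. For $f:\F_3^k\to[-1,1]$, let $\psi_f=\sigma_Xf(\zeta^Y)$. Given the observation and $\ell_X$, the sign $\sigma_X$ is uniform. Hence $\psi_f$ is a bounded score, and
\begin{equation}\label{eq:signal}
\langle\psi_f,G_X\rangle=\E[\psi_fR_X]=\frac w2\,\E[f(\zeta)\sigma_v]=\frac{w\delta}{2K}\sum_{z}f(z)\theta(z).
\end{equation}

\subsection{The testing argument}
\begin{lem}\label{lem:test}
Let $\delta^2=\frac18\min\{1,K/n\}$ and let $\theta$ be uniformly distributed. Every sign vector $\widehat\theta$ computed from at most $n$ adaptive simulator calls differs from $\theta$ in at least $K/4$ coordinates in expectation.
\end{lem}
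\begin{proof}
A call contains at most one draw from the mechanism of $v$. The query and the first component of that draw, if it has one, determine the index $z=\zeta^F$. The only dependence on $\theta$ is through a sign of mean $\delta\theta(z)$.

Let $N_z$ be the number of draws with index $z$, so that $\sum_zN_z\le n$. Let $P_\theta$ be the law of the transcript, including the estimator's randomness, and let $\theta^z$ be $\theta$ with coordinate $z$ flipped. The chain rule for relative entropy gives
\[
\mathrm{KL}(P_\theta\,\|\,P_{\theta^z})=\E_\theta[N_z]\;\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2\,\E_\theta[N_z].
\]
By the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $P_{\theta^z}$, averaged over $\theta$ and $z$, is at most $\sqrt{2\delta^2n/K}\le1/2$. The two error probabilities of any test sum to at least one minus the total variation distance. The average probability that $\widehat\theta(z)\ne\theta(z)$ is therefore at least $1/4$.
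\end{proof}

Given an estimator $\Gh$, let $g_z=\langle\psi_{\mathbf 1_z},\Gh\rangle$, where $\mathbf 1_z$ is the indicator of $z$. Let $\widehat\theta(z)$ be the sign of $g_z$, with ties broken arbitrarily. Maximizing over $f$ and using~\eqref{eq:signal},
\[
\|\Gh-G_X\|_\pi\ge\sum_z\Big|g_z-\frac{w\delta}{2K}\theta(z)\Big|\ge\frac{w\delta}{2K}\,\big|\{z:\widehat\theta(z)\ne\theta(z)\}\big| .
\]
By Lemma~\ref{lem:test}, the expectation of the right side is at least $w\delta/8$ for some $\theta$. Jensen's inequality now gives
\[
\mathfrak R_n(X)\ge\frac{w^2\delta^2}{64}\ge\frac{\gamma^{2T}}{512}\min\Big\{1,\frac{W_X(1/6)}n\Big\}.
\]
The last assertion of the theorem follows from~\eqref{eq:const}. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
\begin{proof}
Write $G=G_X$ and $H=H_X$. Put $m=\lceil144/\varepsilon^2\rceil$ and $q=m\,p\,W_X(p)$.

\emph{Step 1: a list of candidates.} Draw the seeds and the tables of the action nodes for $m$ rounds of Algorithm~\ref{alg:est}. This requires no data, since $\pi$ is known. With this randomness fixed, the averaged output is a deterministic function of the successive answers for the unknown mechanisms. By Theorem~\ref{thm:est}(a), there are at most $q$ answers.

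Let $\mathcal L$ be the set of outputs over all answer sequences in which the reward answers belong to $\{0,1\}$. Then $|\mathcal L|\le n_{\max}^q$.

Replacing each reward mechanism by a Bernoulli mechanism with the same conditional mean leaves $G$ unchanged. In the modified model, the output of the $m$ rounds belongs to $\mathcal L$. Thus, if $G^*$ is an element of $\mathcal L$ closest to $G$ in $\ell_1$, Theorem~\ref{thm:est}(b) gives
\[
\E\|G^*-G\|_1\le2H/\sqrt m\le\varepsilon H/6 .
\]

\emph{Step 2: selection.} Let $\bar G$ be the empirical version of~\eqref{eq:G} from the $n$ episodes. Let $\Psi=\{\operatorname{sign}(G'-G''):G',G''\in\mathcal L\}$, with signs taken entrywise. Choose $\Gh\in\mathcal L$ to minimize $\max_{\psi\in\Psi}|\langle\psi,\Gh-\bar G\rangle|$, and put $\eta=\max_{\psi\in\Psi}|\langle\psi,\bar G-G\rangle|$.

Using $\psi=\operatorname{sign}(\Gh-G^*)$ and the minimality of $\Gh$,
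\[
\|\Gh-G^*\|_1\le2\max_{\psi\in\Psi}|\langle\psi,G^*-\bar G\rangle|\le2\|G^*-G\|_1+2\eta .
\]
Hence $\|\Gh-G\|_1\le3\|G^*-G\|_1+2\eta$.

The set $\Psi$ is independent of the episodes. For each $\psi$, the quantity $\langle\psi,\bar G\rangle$ is an average of $n$ independent variables in $[-H,H]$ with mean $\langle\psi,G\rangle$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\E\,\eta\le H\sqrt{2\ln(2n_{\max}^{2q})/n}\le H\sqrt{6q\ln(n_{\max})/n}.
\]
This is at most $\varepsilon H/4$ once $n\ge96\,q\ln(n_{\max})/\varepsilon^2$. In that case $\E\|\Gh-G\|_1\le\varepsilon H$. Since $m\le145/\varepsilon^2$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{proof}[Proof of (a)]
Condition on $\pi^k$ and fix a block $b=(X_1,\dots,X_l)$. Consider the policy in which $b$ acts uniformly and the other blocks follow $\pi^k$. Under this policy, let $\mu_j$ be the law of $Y_{X_j}$ and let $G_j(y)=\E[R_j\mathbf 1\{Y_{X_j}=y\}]$.

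The expectation of $R_j$ is unaffected by the rules of $X_{j+1},\dots,X_l$. A change of measure for $X_1,\dots,X_j$ therefore gives
\[
J(\pi'_b,\pi^k_{-b})=c_b+\sum_j\langle\rho_j^{\pi'_b},G_j\rangle ,
\]
where $c_b$ is the expected contribution of the rewards that do not descend from $X_1$. It does not depend on $\pi'_b$.

Each likelihood ratio lies in $[0,A]$ and has mean one under $\mu_j$, so its second moment is at most $A$. Let $\chi_j$ be the norm $\chi$ defined with $\mu_j$. The Cauchy--Schwarz inequality gives
\[
e_b:=\max_{\pi'_b\in\Pi_b}\big|c_b+\widehat J_b(\pi'_b)-J(\pi'_b,\pi^k_{-b})\big|\le\sqrt A\,\sum_j\chi_j(\Gh_j-G_j).
\]
The sums $R_j$ involve disjoint sets of rewards, whose weights total at most $D$. Theorem~\ref{thm:est}(b) and Minkowski's inequality yield $\E\,e_b^2\le4D^2A/m$. There are at most $D$ blocks, so $\bar e=\max_be_b$ satisfies
\[
\E\,\bar e\le2D\sqrt{DA/m}\le\varepsilon/8 .
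\]

Every estimated improvement is within $2\bar e$ of the true improvement. The selected update thus satisfies
\[
J(\pi^{k+1})-J(\pi^k)\ge\gap(\pi^k)-4\bar e .
\]
Take expectations and average over $k$. Since $0\le J\le D$, we obtain $\E\,\gap(\widehat\pi)\le D/L+\varepsilon/2\le\varepsilon$.

Each iteration uses $m$ rounds for each of the $D$ action nodes, and every cone has at most $3D$ nodes. By Theorem~\ref{thm:est}(a), the number of calls is at most
\[
L\cdot D\cdot m\cdot3D\,W(3D)=O\big(D^6A\,W(3D)/\varepsilon^3\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Choose $X$ with $W_X(1/6)=W(1/6)$. Use the instances of Appendix~\ref{app:hard}, with $\delta$ as in Lemma~\ref{lem:test}. Fix every decision rule other than that of $X$. Allow $X$ to use any rule
\[
\pi_X^f=\pi_X\,(1+\psi_f),\qquad f:\F_3^k\to[-1,1].
\]
These are valid decision rules because $\psi_f$ is a bounded score. The resulting classes are convex and compact, and they do not depend on $\theta$.

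Write $\pi^f$ for the corresponding policy. Its likelihood ratio with respect to $\pi$ is $1+\psi_f$, so~\eqref{eq:signal} gives
\[
J(\pi^f)=J(\pi)+\frac{w\delta}{2K}\sum_zf(z)\theta(z),\qquad
\gap(\pi^f)=\frac{w\delta}{2K}\sum_z\big(1-f(z)\theta(z)\big).
\]
If the algorithm returns $\pi^f$, let $\widehat\theta$ be the sign vector of $f$. Every term in the last sum is nonnegative, and each coordinate with $\widehat\theta(z)\ne\theta(z)$ contributes at least one. By Lemma~\ref{lem:test}, the expected gap is at least $w\delta/8$ for some $\theta$. The claim follows from $w\ge\gamma^T$, $K\ge W(1/6)$ and $8\sqrt8<23$.
\end{proof}

\end{document}
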